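# A short proof of change-point consistency for the piece-wise constant Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the estimator of Le Bars, Humbert, Kalogeratos and Vayatis for the change-points of a time-varying Ising model. We give a short, self-contained proof of their consistency theorem. The proof examines only two deterministic blocks of observations, one on each side of a true change-point, and uses convexity and two second-moment bounds. It also yields their second consistency result, with no assumption on the number of detected change-points. Their signal condition is weakened by a logarithmic factor, and their prescribed order for the penalties is not needed.

## 1. Introduction

An Ising model encodes the conditional dependencies of binary variables in a weighted graph, which can be learned by one penalized logistic regression per node (Ravikumar et al., 2010). When the graph changes abruptly over time, the dates of the changes must be estimated too. Roy et al. (2017) treat a single change. For several changes, Le Bars et al. (2020) add a group-fused penalty to the node-wise regressions. Their main theorem says that the resulting estimator, TVI-FL, locates the change-points consistently when it finds the right number of them.

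Their proof follows Harchaoui & Lévy-Leduc (2010) and Kolar & Xing (2012), and compares the $j$-th estimated change-point with the $j$-th true one. The possible positions of these points lead to a good case and three bad cases, which are split further. The sums involved have random endpoints, and four concentration lemmas are used to control them. A separate case analysis handles an overestimated number of change-points.

For least-squares problems, it is well known that an estimate cannot stay constant across a true change-point, since it would then be close to two different parameters. The closest argument to ours is that of Safikhani & Shojaie (2022, Theorem 2) for autoregressions, which builds on Chan et al. (2014). It works on intervals delimited by estimated change-points, so its endpoints are again random. The same contradiction settles a sub-case in Le Bars et al. (2020). Lin et al. (2016, Theorem 8) show that no true jump is missed, given a global $\ell_2$ error bound. For scalar signals and convex losses, Zhang & Chatterjee (2022, Lemma 7) shift the solution on a random interval, and then apply a law of the iterated logarithm.

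**Contribution.** We borrow the contradiction and the shift from these works. The simplification is to apply both on $2D$ blocks chosen before seeing the data, where $D$ is the number of true change-points, and to match estimated and true points only at the end, by counting. There is then no case analysis, no concentration uniform over intervals and no preliminary bound on the estimator. One argument proves both consistency results of Le Bars et al. (2020).

**Organization.** Sections 2 and 3 recall the model and the estimator. Section 4 contains the results and their complete proofs. The Appendix, which these proofs do not use, examines the penalties prescribed in the original statement.

## 2. The time-varying Ising model

The Ising model on $p\ge2$ nodes with symmetric weight matrix $\Omega$ is the distribution
$$\mathbb P_\Omega(x)\propto\exp\Big\{\sum_{a<b}\omega_{ab}x_ax_b\Big\},\qquad x\in\{-1,1\}^p .$$
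We observe independent vectors $x^{(1)},\dots,x^{(n)}$. There are timestamps $1=T_0<T_1<\dots<T_D<T_{D+1}=n+1$ and matrices $\Theta^{(1)},\dots,\Theta^{(D+1)}$, which may depend on $n$, such that $x^{(i)}\sim\mathbb P_{\Theta^{(j)}}$ for $T_{j-1}\le i<T_j$.

Fix a node $a$ and put $q=p-1$. Write $y_i=x_a^{(i)}$, and let $z_i\in\{-1,1\}^q$ collect the other coordinates of $x^{(i)}$. Let $\theta^{(j)}\in\mathbb R^q$ be the $a$-th column of $\Theta^{(j)}$ without its diagonal entry. For $T_{j-1}\le i<T_j$,
$$\mathbb E[y_i\mid z_i]=\tanh\big(\theta^{(j)\top}z_i\big).\tag{1}$$

## 3. Learning methodology

### 3.1. Optimization program

The negative conditional log-likelihood of $y_i$ given $z_i$ is the convex function $\ell_i(b)=\log(2\cosh(b^\top z_i))-y_i\,b^\top z_i$. Its derivatives are
$$\nabla\ell_i(b)=\big(\tanh(b^\top z_i)-y_i\big)z_i,\qquad \nabla^2\ell_i(b)=\frac{z_iz_i^\top}{\cosh^2(b^\top z_i)}.\tag{2}$$
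For $\lambda_1,\lambda_2>0$, a TVI-FL estimate $\widehat\beta$ is any minimizer over $\beta\in\mathbb R^{q\times n}$ of
$$\sum_{i=1}^n\ell_i(\beta^{(i)})+\lambda_1\sum_{i=2}^n\|\beta^{(i)}-\beta^{(i-1)}\|_2+\lambda_2\sum_{i=1}^n\|\beta^{(i)}\|_1 .\tag{3}$$
A minimizer exists because $\ell_i\ge0$ and $\lambda_2>0$. All our statements hold simultaneously for every minimizer.

### 3.2. Change-point detection

The estimated change-points are the timestamps $i\ge2$ with $\widehat\beta^{(i)}\ne\widehat\beta^{(i-1)}$. We denote their set by $\widehat{\mathcal D}$ and list them as $\widehat T_1<\dots<\widehat T_{\widehat D}$.

## 4. Theoretical analysis

### 4.1. Technical assumptions

The smallest spacing and the smallest jump are
$$\Delta_{\min}=\min_{1\le j\le D}(T_j-T_{j-1}),\qquad \xi_{\min}=\min_{1\le j\le D}\|\theta^{(j+1)}-\theta^{(j)}\|_2 .$$
Le Bars et al. also minimize $\xi_{\min}$ over the nodes, which only makes the conditions below more restrictive. We use their three assumptions, with constants independent of $n$.

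**(A1)** For every $i$, the eigenvalues of $\mathbb E[z_iz_i^\top]$ lie in $[\phi_{\min},\phi_{\max}]\subset(0,\infty)$.

**(A2)** For every $j$, $\|\theta^{(j)}\|_2\le M$. In particular, $\xi_{\min}\le2M$.

**(A3)** $T_j=\lfloor n\tau_j\rfloor$ for fixed fractions $\tau_1,\dots,\tau_D\in[0,1]$.

In this section $p$ is fixed and $\tau_D<1$. The original proof works in the same setting: it treats a function of $M\sqrt{p-1}$ as a constant, and it bounds the length of the last segment from below. The Appendix proves the original statement without these two conventions as well.

### 4.2. Main results

A *block* is a set $I$ of consecutive timestamps, and its average loss is $F_I=|I|^{-1}\sum_{i\in I}\ell_i$. We need only one consequence of optimality.

**Lemma 1.** (Optimality on a block) *If $\widehat\beta^{(i)}=b$ for all $i$ in a block $I$ of size $m$, then*
$$\|\nabla F_I(b)\|_2\le \frac{2\lambda_1}{m}+\sqrt q\,\lambda_2 .$$

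*Proof.* Take a unit vector $u$ and $t>0$, and subtract $tu$ from the columns of $\widehat\beta$ indexed by $I$. At most two of the $\ell_2$-norms in (3) change, each by at most $t$. At most $m$ of the $\ell_1$-norms change, each by at most $t\sqrt q$. By minimality,
$$mF_I(b)\le mF_I(b-tu)+t\,(2\lambda_1+m\sqrt q\,\lambda_2).$$
Divide by $mt$, let $t\downarrow0$, and maximize over $u$. ∎

**Theorem 1.** (Change-point consistency) *Suppose (A1–A3) hold. Let $\delta_n\to0$ satisfy $0<n\delta_n\le\Delta_{\min}$ and*
$$\text{(i)}\ \ \frac{\lambda_1}{n\delta_n\xi_{\min}}\to0,\qquad \text{(ii)}\ \ \frac{\sqrt{p-1}\,\lambda_2}{\xi_{\min}}\to0,\qquad \text{(iii)}\ \ n\delta_n\xi_{\min}^2\to\infty .$$
*Then, with probability tending to one,*
$$\widehat D=D\quad\Longrightarrow\quad\max_{1\le j\le D}|\widehat T_j-T_j|\le n\delta_n .\tag{4}$$

*Proof.* Put
$$m=\lceil n\delta_n/2\rceil,\qquad \kappa=\frac{\phi_{\min}}{2\cosh^2(2M\sqrt q)},$$
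and consider the $2D$ deterministic blocks
$$I_j^-=\{T_j-m,\dots,T_j-1\},\qquad I_j^+=\{T_j,\dots,T_j+m-1\}.$$
We have $m\le\Delta_{\min}$, and $m\le n+1-T_D$ for large $n$. So each such block $I$ lies in a single segment, whose parameter we call $\theta_I$.

**Bounding the noise.** Let $S_I=m^{-1}\sum_{i\in I}z_iz_i^\top$. By (1) and (2), every entry of $\nabla F_I(\theta_I)$ and of $S_I-\mathbb ES_I$ is an average of $m$ independent centered variables of variance at most $1$. Their squared norms thus have means at most $q/m$ and $q^2/m$. By Markov's inequality, all $2D$ blocks satisfy
$$\|\nabla F_I(\theta_I)\|_2\le\frac{\kappa\,\xi_{\min}}4\qquad\text{and}\qquad\|S_I-\mathbb ES_I\|_F\le\frac{\phi_{\min}}2,\tag{5}$$
except with probability at most
$$\frac{2D}{m}\Big(\frac{16q}{\kappa^2\xi_{\min}^2}+\frac{4q^2}{\phi_{\min}^2}\Big).$$
This tends to $0$ by (iii) and $\xi_{\min}\le2M$. From now on assume (5). By (2) and (A1), whenever $\|v\|_2\le2M$,
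$$\nabla^2F_I(v)\succeq\frac{S_I}{\cosh^2(2M\sqrt q)}\succeq\kappa\,\mathrm{Id}.\tag{6}$$

**Detecting each change.** Suppose that $\widehat\beta$ takes a single value $b$ on $I_j^-\cup I_j^+$. The parameters of these two blocks are at least $\xi_{\min}$ apart. So one of the blocks, say $I$, has $R:=\|b-\theta_I\|_2\ge\xi_{\min}/2$.

Let $u=(b-\theta_I)/R$ and $f(t)=F_I(\theta_I+tu)$. The function $f$ is convex. On $[0,\xi_{\min}/2]$ we have $\|\theta_I+tu\|_2\le2M$, so $f''\ge\kappa$ there by (6). Lemma 1 and (5) now give
$$\frac{\kappa\,\xi_{\min}}2\le f'(R)-f'(0)=u^\top\big(\nabla F_I(b)-\nabla F_I(\theta_I)\big)\le\frac{2\lambda_1}m+\sqrt q\,\lambda_2+\frac{\kappa\,\xi_{\min}}4 .$$
The two ends are deterministic, and the inequality between them fails for large $n$ by (i) and (ii). Hence $\widehat\beta$ is not constant on $I_j^-\cup I_j^+$. That is, for every $j$,
$$\text{some }t\in\widehat{\mathcal D}\text{ satisfies }|t-T_j|\le m-1<n\delta_n/2 .\tag{7}$$

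**Counting.** The $D$ open intervals of radius $n\delta_n/2$ around the $T_j$ are disjoint, since $n\delta_n\le\Delta_{\min}$. By (7), each contains an estimated change-point. If $\widehat D=D$, each contains exactly one, and the $j$-th interval contains $\widehat T_j$. This proves (4). ∎

Theorem 1 of Le Bars et al. (2020) assumes (i), (ii) and
$$\frac{\sqrt{p\log n}}{\xi_{\min}\sqrt{n\delta_n}}\to0,\qquad \lambda_1\asymp\lambda_2=\mathcal O\big(\sqrt{\log(n)/n}\big).\tag{8}$$
The first condition implies (iii), and we did not use the second. Their theorem therefore follows, and with it their rate $\delta_n=(\log n)^\gamma/n$ for $\gamma>1$. In fact, if $\xi_{\min}$ is bounded below, $\lambda_1$ is bounded and $\lambda_2\to0$, then $n\delta_n$ may diverge arbitrarily slowly.

Their proviso that the number of change-points is correctly estimated is expressed by the implication (4). If $\mathbb P(\widehat D=D)\to1$, it gives $\mathbb P(\max_j|\widehat T_j-T_j|\le n\delta_n)\to1$. The same limit holds conditionally on $\widehat D=D$ whenever $\liminf\mathbb P(\widehat D=D)>0$. The Appendix shows that the conditional limit can fail without such a restriction.

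Their Proposition 1 treats the case $D\le\widehat D\le D_{\max}$ for a fixed $D_{\max}$. Neither inequality has to be assumed.

**Proposition 1.** *Under the conditions of Theorem 1, with probability tending to one,*
$$\widehat D\ge D\qquad\text{and}\qquad\max_{1\le j\le D}\ \min_{t\in\widehat{\mathcal D}}|t-T_j|\le n\delta_n .$$

*Proof.* This is (7), together with the disjointness of the $D$ intervals. ∎

## 5. Conclusion and future work

Both consistency results for TVI-FL follow from one observation: a single vector cannot nearly cancel the gradient of the loss on both sides of a true change-point. This can be checked on fixed blocks, where second moments suffice. The argument does not bound the number of spurious change-points, and its constant $\kappa$ deteriorates with $p$. Controlling the former, and treating a growing $p$ with large $\lambda_1$, are natural next steps.

## Appendix

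### The case of vanishing penalties

The loss in (3) is not divided by $n$, so the penalties in (8) are very small. Lin et al. (2016, Remarks 3 and 5) raise a similar concern about the tuning in Harchaoui & Lévy-Leduc (2010). Under (8), the original statement holds even for growing $p$, but for a degenerate reason: the estimator changes in every block of length about $n\delta_n/2$, so that $\mathbb P(\widehat D=D)\to0$. This is why Theorem 1 is stated without that tuning.

**Proposition 2.** *Let $p$ depend on $n$, and allow $\tau_D=1$. Suppose (A1–A3) and (8) hold, with $\delta_n\to0$ and $0<n\delta_n\le\Delta_{\min}$. Then the conclusions of Theorem 1 and Proposition 1 hold. Moreover, $\widehat D\to\infty$ in probability.*

*Proof.* For large $n$ we have $2\lambda_1+\lambda_2<1$. Lemma 1 with $I=\{i\}$ then gives $|\tanh(\widehat\beta^{(i)\top}z_i)-y_i|<1$, and hence
$$y_i\,\widehat\beta^{(i)\top}z_i>0\qquad\text{for all } i.\tag{9}$$

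Let $m=\lceil n\delta_n/2\rceil<n$ and fix any block $I$ of size $m$. We use the classical fact that $m$ hyperplanes cut $\mathbb R^q$ into at most $\sum_{k=0}^q\binom mk\le(m+1)^q$ open cells (Matoušek, 2002, Section 6.1). Apply it to the hyperplanes $\{b:b^\top z_i=0\}$, $i\in I$. If $\widehat\beta$ is constant on $I$, then by (9) the vector $(y_i)_{i\in I}$ is one of at most $n^q$ sign patterns determined by $(z_i)_{i\in I}$.

Let $\omega_i$ be the true parameter at time $i$. By (1), given the $z_i$, each pattern has probability at most $\prod_{i\in I}\frac12(1+\tanh|\omega_i^\top z_i|)$. By (A1) and (A2), $\mathbb E|\omega_i^\top z_i|\le M\sqrt{\phi_{\max}}$. Independence and the concavity of $\tanh$ on $[0,\infty)$ bound the mean of the product by $\rho^m$, where
$$\rho=\tfrac12\big(1+\tanh(M\sqrt{\phi_{\max}})\big)<1 .$$

There are at most $n$ blocks of size $m$, so $\widehat\beta$ is constant on one of them with probability at most $n^p\rho^m$. This tends to $0$, because (8) and $\xi_{\min}\le2M$ give $p\log n=o(m)$. Outside this event, every block of size $m$ meets $\widehat{\mathcal D}$. The block ending at $T_j$ gives (7), and both conclusions follow by counting as before. Finally, $\widehat D\ge\lfloor n/m\rfloor\to\infty$. ∎

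### Conditioning on the number of change-points

The implication (4) cannot in general be strengthened to a limit conditional on $\widehat D=D$. Take $p=2$, $D=1$, $\tau_1=1/2$, $\theta^{(1)}=1$, $\theta^{(2)}=2$, $\delta_n=n^{-1/2}$ and $\lambda_1=\lambda_2=\sqrt{\log(n)/n}$. All the assumptions, including (8), hold for large $n$.

Put $s_i=y_iz_i$, so that $\ell_i(b)=\log(2\cosh b)-s_ib$. Let $\pi_n$ be the probability that all the $s_i$ equal $1$. Turning one of them into $-1$ multiplies the probability of a sequence by $e^{-2}$ before $T_1$, and by $e^{-4}$ from $T_1$ on.

By (9), $\widehat\beta^{(i)}$ has the sign of $s_i$, so $\widehat D=1$ forces $s$ to change sign at most once. At most two such sequences have exactly $k$ negative entries. Therefore
$$\mathbb P(\widehat D=1)\le\pi_n\Big(1+2\sum_{k\ge1}e^{-2k}\Big)\le2\pi_n .$$

The sequence $s=(-1,1,\dots,1)$ has probability $e^{-2}\pi_n$. For this sequence, replacing $\beta^{(2)},\dots,\beta^{(n)}$ by their average increases neither penalty, and strictly lowers the loss unless they are already equal. Together with (9), this gives $\widehat{\mathcal D}=\{2\}$. Hence $\mathbb P(\widehat T_1=2\mid\widehat D=1)\ge e^{-2}/2$ for all large $n$, although $T_1=\lfloor n/2\rfloor$.
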